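\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gb}{\overline{G}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\done}{\hfill$\square$\medskip}
\begin{document}

\noindent{\huge The minimax rate of nonparametric regression under covariate-dependent censorship}
\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} We determine the minimax exponent for estimating a regression function of smoothness $s$ from right-censored data, when the hazards of the lifetime and of the censoring time are H\"older in the covariate, with orders $\alpha,\beta\in[0,1]$. The exponent is explicit and has infinitely many regimes. A local polynomial fit to new synthetic responses attains it almost surely and uniformly, up to a logarithmic factor. The matching lower bound holds even for a known uniform design. If only the mean of the lifetime is assumed smooth, the exponent in dimension $d$ is $\min\{s/(2s+d),\beta/d\}$.

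\noindent{\bf Key Words:} censored data; local polynomial estimation; minimax rate; moment matching; synthetic data; uniform almost sure convergence.

\section{Introduction}

A classical way to regress a censored lifetime on a covariate is to replace it by a synthetic response with the same conditional mean, and then to smooth (Koul {\it et al.} (1981), Fan and Gijbels (1994)). Bouhadjera, Ould Sa\"id and Remita (2020) study the local linear version. They give the uniform almost sure rate $h^{\nu}+\sqrt{\log n/(nh)}$ for a $\nu$-H\"older regression function, as for complete data. They stress that no condition on the conditional law of the censoring time is needed. The reason is that their censoring time is independent of the covariate, so that one Kaplan--Meier curve estimates its law. We ask what the best possible rate is when this independence is dropped.

The question is delicate because the conditional mean may be much smoother than the conditional distribution. Rates for the conditional Kaplan--Meier estimator (Beran (1981), Dabrowska (1989)) rest on the smoothness of the whole distribution. Synthetic data exploit the smoothness of the mean, but inherit the error made on the censoring law. The doubly robust transformation of Rubin and van der Laan (2007) reduces this error to a product, and Sandqvist (2024) obtains the complete-data rate when the product is negligible. With the usual rates for hazards of smoothness $\alpha$ and $\beta$, the product has exponent $\alpha/(2\alpha+d)+\beta/(2\beta+d)$. These are upper bounds, and we know of no published work giving the minimax rate in this model.

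The closest minimax theory concerns conditional treatment effects. For an effect of smoothness $s$ and nuisance functions of smoothness $\alpha$ and $\beta$, Kennedy {\it et al.} (2024) obtain, under conditions on the design, the exponent
\begin{equation}\label{cate}
\min\left\{\frac{1}{2+d/s},\ \frac{2}{2+d/s+d/(\alpha+\beta)}\right\}.
\end{equation}
Liu and Neykov (2026) treat global losses. Hou and Li (2026) confirm (\ref{cate}) for the uniform design and show that a rough design can slow the rate.

One might expect (\ref{cate}) to govern censored regression as well, since the first-order remainder has the same product form. We prove that it does not, even for a uniform design on the line. The two terms of (\ref{cate}) are the first two of an infinite sequence $\rho_0,\rho_1,\rho_2,\dots$, and the minimax exponent is $\inf_k\rho_k$. In the regime of $\rho_k$, the least favourable alternatives can be detected only from groups of $k+1$ unusually close covariate values.

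Several of our tools are borrowed. Multilinear bias corrections truncated across resolutions go back to Kerkyacharian and Picard (1996) and Robins {\it et al.} (2008). Lower bounds from mixtures of local perturbations follow Birg\'e and Massart (1995) and Robins {\it et al.} (2009), and moment matching follows Lepski {\it et al.} (1999). Moment matching and two-scale constructions have recently been used for rough designs by Aronow and Lopatto (2026) and Hou and Li (2026). We add two devices. For the upper bound, a recursion built on the contrast of Gehan (1965) makes every neglected term benefit from the smoother of the two hazards. For the lower bound, a perturbation is rotated at random along the time axis. This hides it from small groups of observations and leaves the conditional mean non-random.

Section 2 describes the model and the estimator. Section 3 states the assumptions, the theorems and the propositions on which they rest. Section 4 compares the exponents numerically, and Section 5 contains the proofs.

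\section{Model and estimators}

Let $(X_i,Z_i,C_i)$, $1\le i\le n$, be independent copies of $(X,Z,C)$. The covariate $X$ has a density $f$ on $[0,1]^d$. The variable $Z\in[0,1]$ is a lifetime restricted to a fixed horizon, which we take as the unit of time. Given $X=x$, the variables $Z$ and $C$ are independent. On $[0,1)$ they have hazard rates $\lambda^1(t|x)$ and $\lambda^0(t|x)$, and survival functions $S(t|x)$ and $\Gb(t|x)$. We observe $X$, $Y=\min(Z,C)$ and $\delta=\mathbf 1_{\{Z\le C\}}$, and we estimate
\[
\mu(x)=\E[Z|X=x]=\int_0^1S(t|x)\,dt .
\]

For a finite measure $P$ on $[0,1]\times\{0,1\}$, put $H_P(t)=P([t,1]\times\{0,1\})$. Let $N^i_P$ be the restriction of $P(\cdot\times\{i\})$ to $[0,1)$. When $\inf_t|H_P(t)|>0$, define
\[
\Lambda^i_P(t)=\int_{[0,t)}\frac{dN^i_P}{H_P},\qquad S_P=e^{-\Lambda^1_P},\qquad \Gb_P=e^{-\Lambda^0_P},
\]
\[
m_P(t)=\frac1{S_P(t)}\int_t^1S_P(v)\,dv,\qquad \Psi(P)=H_P(0)\,m_P(0).
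\]
Let $P(x)$ be $f(x)$ times the law of $(Y,\delta)$ given $X=x$. Then $\Psi(P(x))=f(x)\mu(x)$.

Partition $[0,1]^d$ into cubes $Q$ of side $h$, and write $\langle\cdot\rangle$ for the Lebesgue average over $x\in Q$. The estimator is built in three steps.

\medskip\noindent{\it Step 1: block integrals.} We estimate $V_Q=\langle f\mu\rangle=\langle\Psi(P(\cdot))\rangle$. Pooling the data of $Q$ would estimate $\Psi(\langle P(\cdot)\rangle)$ instead, so a correction is needed. Let $r_j=2^{-j}h$, and let $I_j(x)$ be the dyadic subcube of $Q$ of side $r_j$ containing $x$. Put
\[
P_j(x)=r_j^{-d}\int_{I_j(x)}P(y)\,dy,\qquad \Delta_j=P_j-P_{j-1}.
\]
From a subsample of size $n'$, an unbiased estimator $\widehat P_j(x)$ is obtained by giving mass $1/(n'r_j^d)$ to each $(Y_i,\delta_i)$ with $X_i\in I_j(x)$. Our estimator $\widehat V_Q$ is $\Psi(\widehat P_0)$ plus a sum of multilinear forms in independent copies of the $\widehat P_j$. These forms are generated by an explicit recursion, given in the proof of Proposition \ref{p1}. If one hazard has no smoothness at all, $\widehat V_Q$ is simply a weighted sum of Kaplan--Meier means over small cells.

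\medskip\noindent{\it Step 2: synthetic responses.} Split the sample into $B=\lceil24\log n\rceil$ batches of size $n_1=\lfloor n/B\rfloor$, and compute $\widehat V_Q$ on each. With $\widehat f_Q=\#\{i:X_i\in Q\}/(nh^d)$, set
\[
Z^\star_Q=\mathrm{median}\big(\widehat V_Q^{(1)},\dots,\widehat V_Q^{(B)}\big)\big/\widehat f_Q .
\]

\noindent{\it Step 3: local polynomial fit.} For a function $g$, let $\overline g_Q$ be the mean of the values $g(X_i)$ with $X_i\in Q$. Given $x$, take a cubic window containing $x$ and made of $m_0^d$ cubes, where $m_0=m_0(s,d)$ is a large integer. Minimize
\[
\sum_{Q\subset\text{window}}\big(Z^\star_Q-\overline g_Q\big)^2
\]
over polynomials $g$ of degree less than $s$. Let $\widehat\mu(x)$ be the value of the minimizer at $x$, truncated to $[0,1]$. If some cube is empty, put $\widehat\mu=0$. For $1<s\le2$ this is a local linear fit.

\section{Assumptions and main results}

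Fix $L\ge2$, $\alpha,\beta\in[0,1]$ not both zero, and $s>0$ with $s\ge\alpha$. Put
\[
a=\min(\alpha,\beta),\qquad b=\max(\alpha,\beta).
\]
We use the maximum norm on $\mathbb R^d$, and a H\"older condition of order zero is void. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend neither on $n$ nor on the distribution. Let $\mathcal P$ be the class of distributions of Section 2 that satisfy the following for all $x,x'$.
\begin{itemize}
\item[A1.] $L^{-1}\le f(x)\le L$ and $|f(x)-f(x')|\le L|x-x'|^a$.
\item[A2.] $\int_0^1\lambda^i(t|x)\,dt\le L$ for $i=0,1$.
\item[A3.] $\int_0^1|\lambda^1(t|x)-\lambda^1(t|x')|\,dt\le L|x-x'|^\alpha$ and $\int_0^1|\lambda^0(t|x)-\lambda^0(t|x')|\,dt\le L|x-x'|^\beta$.
\item[A4.] The derivatives of $\mu$ up to order $s_0=\lceil s\rceil-1$ are bounded by $L$, and those of order $s_0$ are H\"older of order $s-s_0$ with constant $L$.
\end{itemize}

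\noindent{\sf Remarks on the Assumptions.} The density $f$ is unknown. By A2, a positive fraction of the subjects is still at risk at the horizon. No regularity in time is required. Since A3 already makes $\mu$ H\"older of order $\alpha$, the condition $s\ge\alpha$ is no restriction.

\medskip
Put $\sigma_0=0$ and
\begin{equation}\label{sigma}
\sigma_k=\max\left\{\frac{k}{b+ka},\ \frac{k-a/b}{b+(k-1)a}\right\}\quad(k\ge1),
\end{equation}
\begin{equation}\label{rho}
\rho_k=\frac{k+1}{2+d/s+d\sigma_k},\qquad \rho=\inf_{k\ge0}\rho_k .
\end{equation}
Here $\rho_0=s/(2s+d)$ is the complete-data exponent of Stone (1982), and $\min(\rho_0,\rho_1)$ is (\ref{cate}). Let $M=\lceil s/a\rceil$ if $a>0$, and $M=2$ if $a=0$.

\begin{theorem}\label{t1}
Take $h=1/\lceil n_1^{\rho/s}\rceil$. There is a constant $c$ such that
\[
\sup_{\mathcal P}\ \mathbb P\Big(\sup_{x\in[0,1]^d}|\widehat\mu(x)-\mu(x)|>c\,n^{-\rho}(\log n)^{M+1}\Big)=O(n^{-2}).
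\]
In particular, under A1--A4, the uniform error is $O(n^{-\rho}(\log n)^{M+1})$, both almost surely and in expectation.
\end{theorem}

\begin{theorem}\label{t2}
For every $k\ge0$ and $x_0\in[0,1]^d$ there is $c>0$ such that, for all large $n$,
\[
\inf_{\widetilde\mu}\ \sup_{\mathcal P}\ \E|\widetilde\mu(x_0)-\mu(x_0)|\ge c\,n^{-\rho_k},
\]
where the infimum is over all estimators. This remains true if $f\equiv1$ is known and both hazards are smooth in $t$ with values in $[1/2,3/2]$.
\end{theorem}

Thus the pointwise and the uniform minimax risks are both $n^{-\rho+o(1)}$. If $a>0$, then $\sigma_k\le1/a$, so the infimum in (\ref{rho}) is attained and the two bounds differ only by a power of $\log n$.

\begin{coro}\label{cor}
\begin{itemize}
\item[(i)] $\rho=\rho_0$ if and only if $\alpha+\beta\ge sd/(2s+d)$.
\item[(ii)] $\rho$ is strictly smaller than (\ref{cate}) if and only if $\dfrac{b-2a}{b(a+b)}>\dfrac2d+\dfrac1s$.
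\item[(iii)] If $a=0$, then $\rho=\min\{s/(2s+d),\,b/d\}$.
\item[(iv)] If $b<sd/(2s+d)$ is fixed and $a\downarrow0$, the minimizing indices in (\ref{rho}) tend to infinity. Hence there are infinitely many regimes, for every $s$ and $d$.
\end{itemize}
\end{coro}

For $d\le2$, part (i) shows that one Lipschitz hazard already gives the complete-data exponent. In these dimensions the range $\alpha,\beta\le1$ therefore contains every case in which censoring changes the exponent.

The theorems rest on three propositions.

\begin{proposition}\label{p1}
Let $\eps=n^{-\rho}$ and $h=1/\lceil\eps^{-1/s}\rceil$. Under A1--A3, the estimator $\widehat V_Q$ based on $n$ observations satisfies $\E(\widehat V_Q-V_Q)^2\lesssim\eps^2(\log n)^{2M}$ for every cube $Q$.
\end{proposition}

\begin{proposition}\label{p2}
Under A4, if no cube is empty, then $\sup_x|\widehat\mu(x)-\mu(x)|\lesssim h^s+\max_Q|Z^\star_Q-\overline\mu_Q|$.
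\end{proposition}

\begin{proposition}\label{p3}
Let $k=0$, or let $k\ge1$ and $\rho_k<\rho_{k-1}$. There is $c>0$ such that, for large $n$, the subclass in Theorem \ref{t2} carries two priors, indexed by $\theta=\pm1$, with the following properties. Under the prior $\theta$ we have $\mu(x_0)=1-e^{-1}+c\,\theta n^{-\rho_k}$. The two resulting laws of the sample are at total variation distance at most $1/2$.
\end{proposition}

\section{Numerical comparison}

Table 1 evaluates the exponents in the usual local linear setting $d=1$, $s=2$, where $\rho_0=0.4$. We fix $b=0.2$ and vary $a$. The entries come from the formulas; no simulation is involved.

\begin{table}[h]
\centering
\caption{Exponents for $d=1$, $s=2$, $b=0.2$.}
\medskip
\begin{tabular}{lcccc}
\hline
$a$ & $\frac{a}{2a+1}+\frac{b}{2b+1}$ & Exponent (\ref{cate}) & Minimax exponent $\rho$ & Minimizing $k$\\
\hline
0.2 & 0.286 & 0.400 & 0.400 & 0 and 1\\
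0.1 & 0.226 & 0.343 & 0.343 & 1\\
0.02 & 0.162 & 0.284 & 0.269 & 2\\
0.01 & 0.153 & 0.275 & 0.251 & 3\\
0.005 & 0.148 & 0.271 & 0.238 & 4\\
0 & 0.143 & 0.267 & 0.200 & $k\to\infty$\\
\hline
\end{tabular}
\end{table}

The doubly robust product in the second column falls short of $\rho$ in every row. In the last four rows, no estimator attains (\ref{cate}).

\section{Proofs and auxiliary results}

Both bounds lead to the same linear program.

\begin{lemma}\label{lp}
For $k\ge1$, $\sigma_k$ is the maximum of $(k-1)p+p'$ subject to
\[
0\le p'\le p,\qquad (b+(k-1)a)\,p\le1,\qquad bp'+kap\le1 .
\]
The maximum is attained at a point where $bp'+kap=1$.
\end{lemma}

\pf{Lemma \ref{lp}} Put $p_1=1/(b+ka)$ and $p_2=1/(b+(k-1)a)$. The vertices of the feasible polygon are $(0,0)$, $(p_2,0)$, $(p_1,p_1)$ and $(p_2,(1-a/b)p_2)$. The maximum is reached at one of the last two. They satisfy $bp'+kap=1$ and give the two values in (\ref{sigma}). \done

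\subsection{The upper bound}

Let $\iota$ be the index of the smoother hazard: $\iota=1$ if $\alpha\ge\beta$, and $\iota=0$ otherwise. Write $N_P=N_P^\iota$ and $\Lambda_P=\Lambda_P^\iota$, and regard $\Lambda_P$ as a measure. Let $\|\cdot\|$ be the total variation norm. Let $|P|_K$ be the supremum of $|P(I\times\{i\})|$ over intervals $I$ and $i=0,1$.

Put $\kappa=L^{-1}e^{-2L}$. Let $\mathcal K$ be the set of positive measures with $\|P\|\le L$, $H_P(1)\ge\kappa$ and $N^0_P,N^1_P$ absolutely continuous. It contains every $P(x)$ and every $P_j(x)$. Let $\mathcal K^+$ be the set of all positive measures with $\|P\|\le2L$ and $H_P(1)\ge\kappa/2$. Define the function of time
\[
W(P,P')=\begin{cases}m_P\,(1/\Gb_P-1/\Gb_{P'})&\text{if }\iota=1,\\ (m_{P'}-m_P)/\Gb_P&\text{if }\iota=0.\end{cases}
\]
The next lemma is a form of the known doubly robust identity (compare Sandqvist (2024), Theorem 2.1).

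\begin{lemma}\label{dr}
For $P,P'\in\mathcal K$, let $du=dN_{P'}-H_{P'}\,d\Lambda_P$. Then
\[
\Psi(P')=\mathcal L_P(P')+\int W(P,P')\,du,
\]
where $\mathcal L_P(P')$ is the integral against $P'$ of a bounded function depending only on $P$, and $\mathcal L_P(P)=\Psi(P)$.
\end{lemma}

\pf{Lemma \ref{dr}} We have $H_{P'}=H_{P'}(0)S_{P'}\Gb_{P'}$ and $du=H_{P'}\,d(\Lambda_{P'}-\Lambda_P)$. If $\iota=1$, use
\[
\frac{S_{P'}}{S_P}(t)-1=-\int_0^t\frac{S_{P'}}{S_P}\,d(\Lambda_{P'}-\Lambda_P).
\]
Multiplying by $H_{P'}(0)S_P(t)$ and integrating in $t$ gives
\[
\Psi(P')=H_{P'}(0)\,m_P(0)-\int\frac{m_P}{\Gb_{P'}}\,du .
\]
If $\iota=0$, the same identity for $\Gb_{P'}/\Gb_P$, multiplied by $H_{P'}(0)S_{P'}(t)$, gives
\[
\Psi(P')=\int_0^1\frac{H_{P'}}{\Gb_P}\,dt+\int\frac{m_{P'}}{\Gb_P}\,du .
\]
In each case, define $\mathcal L_P(P')$ by replacing the last integrand by $m_P/\Gb_P$. Finally, $u=0$ when $P'=P$. \done

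Call $\Theta$ an {\it admissible coefficient of degree $q$} if, for $P\in\mathcal K^+$, $\Theta(P)$ maps $q$ measures to a function of time,
\[
\Theta(P)[U_1,\dots,U_q](t)=\int\vartheta_P(t;o_1,\dots,o_q)\,dU_1(o_1)\cdots dU_q(o_q),
\]
with a known Borel kernel satisfying $\sup|\vartheta_P|\lesssim1$ and $\sup|\vartheta_P-\vartheta_{\widetilde P}|\lesssim|P-\widetilde P|_K$.

\begin{lemma}\label{taylor}
On $\mathcal K^+$, $W$ is bounded and $\Psi$ is Lipschitz for $|\cdot|_K$. Moreover, for $P\in\mathcal K^+$ and $\|U\|+\|V\|$ small enough, $W(P+U,P+U+V)$ is a fixed finite sum of terms
\[
\Theta(P)[V,\dots,V,U,\dots,U]
\]
plus a remainder that is $O((\|U\|+\|V\|)^M)$ uniformly in time. Each $\Theta$ is admissible of degree less than $M$, and each term contains $V$ at least once.
\end{lemma}

\pf{Lemma \ref{taylor}} Consider the open set $\Omega$ of complex measures with $\|P\|<3L$ and $\inf|H_P|>\kappa/5$. The map $W$ is composed of bounded linear and bilinear maps, inversions and exponentials. It is therefore holomorphic and bounded on $\Omega^2$, with values in the bounded Borel functions. For $P,\widetilde P\in\Omega$,
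\[
\Lambda^i_P(t)-\Lambda^i_{\widetilde P}(t)=\int_{[0,t)}\Big(\frac1{H_P}-\frac1{H_{\widetilde P}}\Big)dN^i_P+\int_{[0,t)}\frac{d(N^i_P-N^i_{\widetilde P})}{H_{\widetilde P}} .
\]
Both integrals are $O(|P-\widetilde P|_K)$, the second because $1/H_{\widetilde P}$ has uniformly bounded variation. Hence $\Psi$ and $W$ are Lipschitz for $|\cdot|_K$.

For $P\in\mathcal K^+$, the map $F_P(U,V)=W(P+U,P+U+V)$ is holomorphic and bounded on $\{\|U\|,\|V\|<\kappa/8\}$. On this set $F_P-F_{\widetilde P}=O(|P-\widetilde P|_K)$. Cauchy's inequalities give the remainder bound, and the two required bounds on the operator norms of the Taylor coefficients. By the chain rule these coefficients are finite sums of iterated integrals, so they have Borel kernels. The kernels are their values at Dirac masses, and obey the same bounds. Terms without $V$ vanish because $F_P(U,0)=0$. \done

\begin{lemma}\label{var}
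Let $\mathcal M$ be a real $q$-linear form with a bounded Borel kernel. Let $\widehat P^{(1)},\dots,\widehat P^{(q)}$ come from independent subsamples of size $n'\gtrsim n$. Put $\omega_j=\max\{1,(nr_j^d)^{-1}\}$. Then
\[
\mathrm{Var}\,\big\langle\mathcal M[\widehat P^{(1)}_{j_1},\dots,\widehat P^{(q)}_{j_q}]\big\rangle\lesssim\frac1{nh^d}\,\frac{\prod_i\omega_{j_i}}{\max_i\omega_{j_i}} .
\]
\end{lemma}

\pf{Lemma \ref{var}} This is a U-statistic that takes one observation from each subsample. Fix a nonempty $D\subset\{1,\dots,q\}$, and let $i_*\in D$ have the largest $j_i$. Since $f\le L$, the conditional expectation of the kernel given the observations indexed by $D$ is bounded by a constant times
\[
\Big\langle\prod_{i\in D}r_{j_i}^{-d}\mathbf 1_{\{X^{(i)}\in I_{j_i}(\cdot)\}}\Big\rangle
=h^{-d}\mathbf 1_{\{X^{(i_*)}\in Q\}}\prod_{i\in D\setminus\{i_*\}}r_{j_i}^{-d}\mathbf 1_{\{X^{(i)}\in I_{j_i}(X^{(i_*)})\}} .
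\]
Its second moment is $O(h^{-d}\prod_{i\in D\setminus\{i_*\}}r_{j_i}^{-d})$. By Hoeffding's decomposition, the variance is at most the sum over $D$ of these moments multiplied by $n'^{-|D|}$. Each summand obeys the stated bound. \done

\pf{Proposition \ref{p1}} By (\ref{rho}),
\begin{equation}\label{budget}
\frac1{nh^d}\,n^{-k}\eps^{-d\sigma_k}\lesssim\eps^2\qquad\text{for all }k\ge0 .
\end{equation}
In particular $nh^d\gtrsim\eps^{-2}$.

\medskip\noindent{\it (a) Telescoping.} By A1--A3, $\|P(x)-P(x')\|\lesssim|x-x'|^a$. The density of $\Lambda_{P_j(x)}$ at time $t$ is an average of $\lambda^\iota(t|y)$ over $y\in I_j(x)$, with the bounded weights $H_{P(y)}(t)/H_{P_j(x)}(t)$. Therefore
\begin{equation}\label{sizes}
\|\Delta_j\|\lesssim r_j^a,\qquad\|\Lambda_{P_j(x)}-\Lambda_{P(x)}\|\lesssim r_j^b .
\end{equation}
Define the measure
\[
u_j=N_{P_j}-H_{P_j}\Lambda_{P_{j-1}}=H_{P_j}(\Lambda_{P_j}-\Lambda_{P_{j-1}})=N_{\Delta_j}-H_{\Delta_j}\Lambda_{P_{j-1}} .
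\]
Then $\|u_j\|\lesssim r_j^b$. Apply Lemma \ref{dr} to $(P_{j-1},P_j)$ for $j\le J$, and to $(P_J,P(\cdot))$. By linearity, $\langle\mathcal L_{P_{j-1}}(P_j)\rangle=\langle\Psi(P_{j-1})\rangle$, and likewise for the last pair. Hence
\begin{equation}\label{tele}
V_Q=\langle\Psi(P_J)\rangle+O(r_J^b),\qquad
\langle\Psi(P_J)\rangle=\Psi(P_0)+\sum_{j=1}^J\Big\langle\int W(P_{j-1},P_j)\,du_j\Big\rangle .
\end{equation}

\noindent{\it (b) The recursion.} In (b)--(d) we assume $a>0$. Take $J=O(\log n)$ with $r_J^b\le\eps$. Apply Lemma \ref{taylor} at $P_0$, with $U=\Delta_1+\dots+\Delta_{j-1}$ and $V=\Delta_j$. The remainder is $O(h^{aM})$, and $h^{aM}\le h^s\le\eps$. So, up to $O(J\eps)$, the sum in (\ref{tele}) is a sum of {\it terms}
\begin{equation}\label{term}
T=\Big\langle\int\Theta(P_0)[\Delta_{j_1},\dots,\Delta_{j_q}]\,du_j\Big\rangle,\qquad j_1=j,\quad1\le j_i\le j\le J,
\end{equation}
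with $\Theta$ admissible and $q\ge1$. There are $O(J^q)$ terms of degree $q$. With $\pi_T=\prod_{i=1}^qr_{j_i}^a$, we have $|T|\lesssim r_j^b\pi_T$.

A term cannot be estimated directly, because $u_j$ is not a polynomial in the data distribution. We use Gehan's bilinear contrast $\Gamma(P,P')=H_PN_{P'}-H_{P'}N_P$. For $0\le l\le j-1$,
\[
\Gamma(P_l,\Delta_j)=H_{P_l}u_j+H_{P_l}H_{\Delta_j}(\Lambda_{P_{j-1}}-\Lambda_{P_l}),
\]
and therefore
\begin{equation}\label{gehan}
H_{P_0}u_j=\Gamma(P_l,\Delta_j)-\sum_{i=1}^lH_{\Delta_i}u_j-H_{P_l}H_{\Delta_j}(\Lambda_{P_{j-1}}-\Lambda_{P_l}).
\end{equation}
By (\ref{sizes}), the last measure has norm $O(r_j^ar_l^b)$. It vanishes if $l=j-1$.

Process each term as follows. If $r_j^b\pi_T\le\eps$, discard it. Otherwise let $l$ be the least integer in $[0,j-1]$ with $r_l^br_j^a\pi_T\le\eps$, or $l=j-1$ if there is none. Substituting (\ref{gehan}) in (\ref{term}) writes $T$, up to $O(\eps)$, as
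\begin{equation}\label{star}
T^*=\Big\langle\int\frac{\Theta(P_0)[\Delta_{j_1},\dots,\Delta_{j_q}]}{H_{P_0}}\,d\Gamma(P_l,\Delta_j)\Big\rangle
\end{equation}
plus $l$ new terms of the form (\ref{term}) and of degree $q+1$. Their coefficient is $-\Theta(P)[U_1,\dots,U_q]H_{U_{q+1}}/H_P$, which is admissible. Keep $T^*$ and process the new terms in the same way.

Terms of degree $M$ are always discarded, since then $\pi_T\le h^{aM}\le\eps$. The recursion thus stops after $O(J^M)$ steps, and none of its decisions depends on the distribution. We obtain
\begin{equation}\label{expansion}
V_Q=\Psi(P_0)+\sum T^*+O(J^M\eps).
\end{equation}
Every kept term has $q\le M-1$ and satisfies
\begin{equation}\label{kept}
r_j^b\pi_T>\eps,\qquad\text{and}\qquad r_{l-1}^br_j^a\pi_T>\eps\ \text{ if }l\ge1 .
\end{equation}

\noindent{\it (c) The estimator.} Split the sample into $M+2$ parts of equal size. Compute $\widehat P_0$ from the first part, and replace it by a fixed element of $\mathcal K$ if it falls outside $\mathcal K^+$. The Dvoretzky--Kiefer--Wolfowitz inequality, applied given the number of points in $Q$, yields
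\[
\E|\widehat P_0-P_0|_K^2\lesssim(nh^d)^{-1}\lesssim\eps^2 .
\]
The replacement preserves this bound, since it occurs only when the original error exceeds a positive constant.

In (\ref{star}), put $\widehat P_0$ in place of $P_0$ in the coefficient $\Theta(P_0)/H_{P_0}$. Estimate the $q+2$ linear arguments $\Delta_{j_1},\dots,\Delta_{j_q},P_l,\Delta_j$ from $q+2$ different remaining parts. Call the result $\widehat T^*$, and set
\[
\widehat V_Q=\Psi(\widehat P_0)+\sum\widehat T^* .
\]
By Lemma \ref{taylor} and Fubini's theorem, both $\Psi(\widehat P_0)-\Psi(P_0)$ and $\E[\widehat T^*|\widehat P_0]-T^*$ are $O(|\widehat P_0-P_0|_K)$. Writing each $\Delta_i$ as $P_i-P_{i-1}$ and using Lemma \ref{var}, we get
\begin{equation}\label{varT}
\mathrm{Var}(\widehat T^*|\widehat P_0)\lesssim\frac{\omega_l}{nh^d}\prod_{i=1}^q\omega_{j_i}.
\end{equation}

\noindent{\it (d) The variance.} The product of the $\omega$'s in (\ref{varT}) equals $n^{-k}\Pi^{-d}$, where $\Pi$ is the product of those $k$ scales among $r_{j_1},\dots,r_{j_q},r_l$ that are smaller than $n^{-1/d}$. We claim that $\Pi\gtrsim\eps^{\sigma_k}$. This is trivial for $k=0$, so let $k\ge1$.

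Suppose first that $r_l$ is not one of the $k$ scales. Then $r_j\le\Pi^{1/k}$ and $\pi_T\le\Pi^a$. So (\ref{kept}) gives $\Pi\ge\eps^{k/(b+ka)}\ge\eps^{\sigma_k}$.

Suppose now that $r_l$ is one of them. Then $l\ge1$, because $nh^d\ge1$ for large $n$. Also $k\ge2$, because $r_{j_1}=r_j<r_l$. Write $r_{l-1}=\eps^{p'}$, and write the product of the other $k-1$ scales as $\eps^{(k-1)p}$. Then $\Pi=\eps^{\Sigma}/2$ with $\Sigma=(k-1)p+p'$. Since $r_j\le\eps^{\max(p,p')}$, (\ref{kept}) gives
\[
(b+(k-1)a)\,p\le1,\qquad bp'+a\max(p,p')+(k-1)ap\le1 .
\]
If $p'\le p$, Lemma \ref{lp} gives $\Sigma\le\sigma_k$. If $p'>p$, then $(b/k+a)\Sigma\le bp'+a\Sigma\le1$, and again $\Sigma\le\sigma_k$. This proves the claim.

By (\ref{budget}), the variance (\ref{varT}) is $O(\eps^2)$. Summing the $O(J^M)$ errors in (\ref{expansion}) by Minkowski's inequality proves the proposition for $a>0$.

\medskip\noindent{\it (e) The case $a=0$.} Here $\sigma_k=k/b$, so $\rho\le b/d$. Let $J$ be the largest integer with $nr_J^d\ge(\log n)^2$. Then $r_J^b\lesssim\eps(\log n)^2$, and by (\ref{tele}) it suffices to estimate $\langle\Psi(P_J)\rangle$. For a cell $I$ of side $r_J$, let $n_I$ be its number of observations, $\widehat S_I$ their Kaplan--Meier curve, and $P_I$ the value of $P_J$ on $I$. Set
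\[
\widehat V_Q=\frac1{nh^d}\sum_In_I\int_0^1\widehat S_I(t)\,dt .
\]
Condition on the cell of each observation. The data in $I$ are then a sample from an independent censoring model with survival functions $S_{P_I}$ and $\Gb_{P_I}$. For such a sample of size $n_I$, the bias of the Kaplan--Meier estimator at $t$ lies between $0$ and $\mathbb P(Y<t)^{n_I}$ (Fleming and Harrington (1991), Lemma 3.2.1). It is thus at most $(1-\kappa/L)^{n_I}$. By Chernoff's inequality, all $n_I$ exceed $(\log n)^2/(2L)$ outside an event of probability $O(n^{-10})$. So the bias contributes $O(n^{-1})$ in $L^2$.

The conditional variance of $\widehat V_Q$ is at most $\sum_In_I^2/(nh^d)^2$, whose mean is $O((\log n)^2/(nh^d))$. Finally, $(nh^d)^{-1}\sum_In_Im_{P_I}(0)$ is an average of independent variables, with mean $\langle\Psi(P_J)\rangle$ and variance $O(1/(nh^d))$. Since $nh^d\gtrsim\eps^{-2}$, the result follows. \done

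\pf{Proposition \ref{p2}} Let $g$ be a polynomial of degree less than $s$, and let $\|g\|_\infty$ be its supremum on the window. By equivalence of norms and scaling, its oscillation on one cube is at most $c(s,d)\|g\|_\infty/m_0$. For $m_0\ge2c(s,d)$ we get $\|g\|_\infty\le2\max_Q|\overline g_Q|$. In particular the minimizer $\widehat g$ is unique.

Let $g^*$ be the Taylor polynomial of $\mu$ at $x$. The vector of block means of $\widehat g-g^*$ is an orthogonal projection of $(Z^\star_Q-\overline{g^*}_Q)_Q$, which has $m_0^d$ coordinates. Hence $\|\widehat g-g^*\|_\infty\lesssim\max_Q|Z^\star_Q-\overline{g^*}_Q|$. We conclude with $|\overline\mu_Q-\overline{g^*}_Q|\lesssim h^s$ and $g^*(x)=\mu(x)$. \done

\pf{Theorem \ref{t1}} Put $\eps=n_1^{-\rho}$. By Proposition \ref{p1} and Chebyshev's inequality, each batch estimates $V_Q$ within $O(\eps(\log n)^M)$ with probability at least $3/4$. By Hoeffding's inequality, the median does so with probability at least $1-e^{-B/8}\ge1-n^{-3}$.

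We have $nh^d\gtrsim\eps^{-2}\log n$. By Bernstein's inequality, $\widehat f_Q$ and $\widehat f_Q\overline\mu_Q$ are within $O(\eps)$ of $\langle f\rangle$ and $V_Q$, with probability $1-O(n^{-3})$. There are $O(n)$ cubes. So, with probability $1-O(n^{-2})$, none is empty and $\max_Q|Z^\star_Q-\overline\mu_Q|\lesssim\eps(\log n)^M$. Proposition \ref{p2} gives the probability bound, since $h^s\le\eps\lesssim n^{-\rho}\log n$. The two consequences follow from the Borel--Cantelli lemma and from $|\widehat\mu-\mu|\le1$. \done

\subsection{The lower bound}

We first perturb the pair $S=\Gb=e^{-t}$ at a single covariate value. In the next lemma, the integer $\ell$ rotates a pattern among $2k$ time slots. Constants may now depend on $k$.

\begin{lemma}\label{rot}
Fix $k\ge1$ and an open interval $\mathcal I\subset(0,1)$. There are $c_2>0$ and pairs $(S,\Gb)$, indexed by $(A,z,\nu,\xi_1,\dots,\xi_{2k})$ in a neighbourhood of $0$, with the following properties.
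\begin{itemize}
\item[(i)] $S$ and $\Gb$ are jointly smooth in $t$ and the parameters, and equal $e^{-t}$ outside $\mathcal I$. Their hazards lie in $[1/2,3/2]$, and $\lambda^\iota\equiv1$ when $\nu=0$.
\item[(ii)] For fixed $(A,z)$, the density of $(Y,\delta)$ is affine in $(\nu,\xi)$, with uniformly bounded coefficients.
\item[(iii)] If $\theta=\pm1$, $\ell\in\mathbb Z$, $\nu=\theta(-1)^\ell A$ and $\xi_j=z\cos(\pi(j+\ell)/k)$, then
\[
\int_0^1(S(t)-e^{-t})\,dt=c_2\,\theta Az^k .
\]
\end{itemize}
\end{lemma}

\pf{Lemma \ref{rot}} Choose smooth functions $\phi_j,\psi_j,\zeta_j$ ($1\le j\le2k$) and $\zeta_0$, compactly supported in $\mathcal I$, as follows. The supports of $\zeta_0,\phi_1,\dots,\phi_{2k}$ are disjoint. We have $\phi_j=1$ near the support of $\psi_j$, and $\psi_j=1$ near the support of $\zeta_j$. Finally,
\[
\int e^{-t}\phi_j\,dt=0\quad(j\ge1),\qquad\int e^{-t}\zeta_j\,dt=c_2>0\quad(j\ge0).
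\]
By rescaling the $\zeta_j$ and $c_2$ together, the $\zeta_j$ can be made arbitrarily small in $C^1$.

Put $\nu_j=(-1)^j\nu$. Let $w$ and $w_0$ be analytic functions of $(A,z)$, chosen below and depending only on $k$ and $\iota$. Sums run over $1\le j\le2k$. If $\iota=1$, set
\[
e^t\Gb=1+\sum_j\xi_j\phi_j,\qquad e^tS=1+w\sum_j\frac{\nu_j}{1+\xi_j}\,\zeta_j .
\]
If $\iota=0$, set
\[
e^t\Gb=1+\sum_j\frac{\nu_j}{1+\xi_j}\,\psi_j,\qquad
e^tS=1+\sum_j\xi_j\phi_j-w\sum_j\frac{1+\xi_j}{1+\xi_j+\nu_j}\,\zeta_j+w_0\zeta_0 .
\]
Property (i) holds if we take first the $\zeta_j$, and then the neighbourhood, small enough.

The mass of $\{Y=1\}$ is always $e^{-2}$. On $[0,1)$ the two subdensities of $(Y,\delta)$ are $(-S'\Gb,-S\Gb')$. This is a bilinear expression in $e^tS$ and $e^t\Gb$, which we denote by $[e^tS,e^t\Gb]$. Because the supports are nested, the denominators cancel, and the expression equals
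\begin{align*}
&[1,1]+\sum_j\big(\xi_j[1,\phi_j]+w\nu_j[\zeta_j,1]\big)&&\text{if }\iota=1,\\
&[1,1]+w_0[\zeta_0,1]+\sum_j\big(\xi_j[\phi_j,1]+\nu_j[1,\psi_j]-w[\zeta_j,1]\big)&&\text{if }\iota=0.
\end{align*}
This proves (ii).

For (iii), let
\[
\Phi(A,z)=\sum_j\frac{(-1)^j}{1+A+z\cos(\pi j/k)} .
\]
The sum $\sum_j(-1)^j\cos^m(\pi j/k)$ vanishes for $0\le m<k$, and equals $k2^{2-k}$ for $m=k$. So $\Phi(A,z)/z^k$ is analytic and nonzero near the origin.

If $\iota=1$, the change of index $j\mapsto j+\ell$ modulo $2k$ shows that the integral in (iii) is $c_2w\theta A\Phi(0,z)$. We take $w=z^k/\Phi(0,z)$.

If $\iota=0$, the same change of index shows that the integral is $c_2(w_0-2kw+w\Xi_\theta)$, where
\[
\Xi_\theta=\sum_j\frac{(-1)^j\theta A}{1+(-1)^j\theta A+z\cos(\pi j/k)} .
\]
We have $\Xi_{1}-\Xi_{-1}=A\{\Phi(A,z)+\Phi(-A,z)\}$. So (iii) holds with
\[
w=\frac{2z^k}{\Phi(A,z)+\Phi(-A,z)},\qquad w_0=w\Big(2k-\frac{\Xi_1+\Xi_{-1}}2\Big).
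\]
This completes the proof. \done

\pf{Proposition \ref{p3}} Take $f\equiv1$, $\eps=n^{-\rho_k}$ and $h=\eps^{1/s}$. Let $\varphi$ be a smooth function with compact support, $0\le\varphi\le1$ and $\varphi(0)=1$. Put $\varphi_h(x)=\varphi((x-x_0)/h)$. Below, $c_1>0$ is a small constant, and the hidden constants do not depend on it.

For $k=0$ the classical two-point argument applies. Take $\Gb=e^{-t}$ and $S=e^{-t}(1+c_1\theta\eps\varphi_h(x)\zeta_0(t))$, with $\zeta_0$ as above. These laws are in the class because $\eps=h^s\le h^\alpha$. The squared Hellinger distance between the two samples is $O(c_1^2\eps^2nh^d)=O(c_1^2)$. From now on $k\ge1$.

\medskip\noindent{\it (a) The two scales.} Let $(p,p')$ be the maximizer in Lemma \ref{lp}, and put $r=\eps^p$ and $R=\eps^{p'}$. Then $r\le R$. From $bp'+kap=1\ge(b+(k-1)a)p$ and (\ref{rho}),
\begin{equation}\label{scales}
R^br^{ka}=\eps,\qquad R^br^a\le r^b,\qquad\eps^2\,nh^d\,(nr^d)^{k-1}\,nR^d=1 .
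\end{equation}
Since $(k-1)p\le\sigma_{k-1}$ and $\rho_k<\rho_{k-1}$,
\[
\eps^2nh^d(nr^d)^{k-1}\ge n^{k(1-\rho_k/\rho_{k-1})}\to\infty .
\]
Hence $nR^d\to0$, $nr^d\to0$ and $nh^d\to\infty$. In particular $R\le h$ for large $n$.

\medskip\noindent{\it (b) The priors.} Let $\chi\ge0$ be smooth, supported in $[-1,1]^d$, with $\sum_{v\in\mathbb Z^d}\chi(\cdot-v)=1$. Put $\widetilde\chi=\chi/\{\sum_v\chi(\cdot-v)^k\}^{1/k}$, so that $\sum_v\widetilde\chi(\cdot-v)^k=1$. Let $\gamma=(\gamma_1,\gamma_2)$ range over the $7^{2d}$ pairs of residue classes of $\mathbb Z^d$ modulo $7$. Assign disjoint time intervals $\mathcal I_\gamma$ to these pairs. We use Lemma \ref{rot} on each interval, with a common $c_2$.

Fix $\gamma$ and a sign $\theta_\gamma$. Retain the {\it coarse bumps} $\chi(x/R-v)$, $v\in\gamma_1$, whose supports meet that of $\varphi_h$. There are $O((h/R)^d)$ of them, and the cubes $D_v=R(v+[-3,3]^d)$ are disjoint. Retain the {\it fine cells} $r(v'+[-1,1]^d)$, $v'\in\gamma_2$, that meet the support of a retained coarse bump. They are disjoint, and each lies in exactly one $D_v$.

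Draw independent uniform signs $\tau_v$. Given these, for each fine cell $v'$ in $D_v$, draw $\ell_{v'}$ independently and uniformly among the $k$ residues modulo $2k$ that satisfy $(-1)^{\ell_{v'}}=\tau_v$. With sums over the retained indices, set
\begin{align*}
A(x)&=c_1R^b\varphi_h(x)\sum_v\chi(x/R-v),&\nu(x)&=c_1R^b\varphi_h(x)\sum_v\theta_\gamma\tau_v\chi(x/R-v),\\
z(x)&=c_1r^a\sum_{v'}\widetilde\chi(x/r-v'),&\xi_j(x)&=c_1r^a\sum_{v'}\cos\frac{\pi(j+\ell_{v'})}k\,\widetilde\chi(x/r-v').
\end{align*}
On $\mathcal I_\gamma$, let $S(\cdot|x)$ and $\Gb(\cdot|x)$ be the pair of Lemma \ref{rot} with these parameters. Do this independently for each $\gamma$, and keep $e^{-t}$ outside the intervals. The prior $\theta$ is obtained by taking all $\theta_\gamma=\theta$.

\medskip\noindent{\it (c) The priors are carried by the class.} Sum the identity of Lemma \ref{rot}(iii) over $\gamma$. The two partitions of unity and (\ref{scales}) give, for every draw,
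\[
\mu(x)=1-e^{-1}+c_2c_1^{k+1}\theta\eps\varphi_h(x).
\]
This gives the stated value of $\mu(x_0)$, and A4 for small $c_1$. A1 and A2 are clear.

For A3, let $u=|x-x'|\le1$. The increments of $(A,\nu)$ are $O(c_1R^b\min(1,u/R))=O(c_1u^b)$. Those of $(z,\xi)$ are $O(c_1r^a\min(1,u/r))=O(c_1u^a)$. So both hazards have increments $O(c_1u^a)$. By Lemma \ref{rot}(i), $\lambda^\iota-1$ is $\nu$ times a smooth function. By (\ref{scales}), its increments are therefore
\[
O\big(c_1u^b+c_1R^br^a\min(1,u/r)\big)=O(c_1u^b).
\]
Thus A3 holds for small $c_1$.

\medskip\noindent{\it (d) The distance.} We change the signs $\theta_\gamma$ one at a time. Fix $\gamma$, and condition on $X_1,\dots,X_n$ and on the variables drawn for all other pairs. The groups of observations in different cubes $D_v$ are then independent. The remaining observations are independent of them, with a law that does not involve $\theta_\gamma$.

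Let $n_v$ be the number of observations in $D_v$. By Lemma \ref{rot}(ii), their joint density is
\[
\mathcal D_{\theta_\gamma}=\E\prod_{i=1}^{n_v}\Big\{F_i+\mathrm{Re}\big(e^{\mathrm i\pi\ell(i)/k}F_i'\big)+\theta_\gamma\tau_vF_i''\Big\}.
\]
Here $\ell(i)$ is the residue of the fine cell containing $X_i$, and $F'_i=0$ if there is no such cell. The functions $F_i,F'_i,F''_i$ of the $i$th observation do not depend on $\theta_\gamma$, $\tau_v$ or the residues. They satisfy $|F_i|\lesssim1$, $|F_i'|\lesssim r^a$ and $|F''_i|\lesssim c_1R^b$.

Expand the product. Only terms with an odd number of factors $F''$ contribute to $\mathcal D_1-\mathcal D_{-1}$, and each of these carries the factor $\tau_v$. Given $\tau_v$, the residues are independent, and
\[
\E\big[e^{\mathrm i\pi m\ell_{v'}/k}\,\big|\,\tau_v\big]=\mathbf 1_{\{m=0\}}\qquad\text{for integers }|m|<k .
\]
Suppose that each fine cell supplies fewer than $k$ factors $F'$ to a term. Then the conditional mean of their product does not depend on $\tau_v$, and the term has mean zero.

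It follows that $\mathcal D_1=\mathcal D_{-1}$ outside the event $E_v$ that $D_v$ contains $k$ points in one fine cell and at least one further point. Moreover, every surviving term has at least $k$ factors $F'$ and one factor $F''$. Hence, for a constant $c_3$,
\[
|\mathcal D_1-\mathcal D_{-1}|\le c_3^{n_v}c_1R^br^{ka}\,\mathbf 1_{E_v}=c_3^{n_v}c_1\eps\,\mathbf 1_{E_v}.
\]
By Lemma \ref{rot}(i), the density of one observation is at least $e^{-3}/2$. So the squared Hellinger distance between $\mathcal D_1$ and $\mathcal D_{-1}$ is at most $c_4^{n_v}c_1^2\eps^2\mathbf 1_{E_v}$, for a constant $c_4\ge1$.

Now average over the covariates. A union bound over the $k+1$ points and the $O((R/r)^d)$ fine cells gives
\[
\E\big[c_4^{n_v}\mathbf 1_{E_v}\big]\lesssim n^{k+1}(R/r)^d\,r^{kd}R^d\exp\{c_4n(6R)^d\}\lesssim(nR^d)^2(nr^d)^{k-1},
\]
because $nR^d\to0$. Squared Hellinger distances are subadditive over independent groups. Summing over $v$ and using (\ref{scales}), the mean squared Hellinger distance is
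\[
O\big(c_1^2\eps^2\,nh^d\,(nr^d)^{k-1}\,nR^d\big)=O(c_1^2).
\]
By convexity and Jensen's inequality, changing one sign moves the law of the sample by $O(c_1)$ in total variation. There are $7^{2d}$ signs, so the total is at most $1/2$ for small $c_1$. \done

\pf{Theorem \ref{t2}} Under the conditions of Proposition \ref{p3}, the average of the two Bayes risks of any estimator is at least $c\,n^{-\rho_k}/2$. If instead $\rho_k\ge\rho_{k-1}$, the bound for $k$ follows from the bound for $k-1$. Induction on $k$ concludes. \done

\pf{Corollary \ref{cor}} Put $t_0=2+d/s$ and $t_k=d(\sigma_k-\sigma_{k-1})$. Then $1/\rho_k$ is the mean of $t_0,\dots,t_k$.

(i) From (\ref{sigma}), $\sigma_1=1/(a+b)$ and $\sigma_k\le k\sigma_1$. So $\rho=\rho_0$ if and only if $t_1\le t_0$.

(ii) If $a\ge b/2$, cross-multiplication shows that both expressions in (\ref{sigma}) are at most $(k+1)\sigma_1/2$. Then $\rho_k\ge\rho_1$ for $k\ge1$, and both statements in (ii) are false. If $a<b/2$, the second expression is the maximum for $k\ge2$, and
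\[
\frac{t_1}d=\frac1{a+b},\qquad\frac{t_2}d=\frac{b-a}{b(a+b)},\qquad\frac{t_{k+1}}d=\frac{b^2-ab+a^2}{b\,(b+(k-1)a)(b+ka)}\quad(k\ge2).
\]
This sequence is nonincreasing. Hence $\rho<\min(\rho_0,\rho_1)$ if and only if $t_2>(t_0+t_1)/2$, which is the stated inequality.

(iii) For $a=0$, we have $t_k=d/b$ for all $k\ge1$.

(iv) At $a=0$ the sequence $\rho_k$ is strictly decreasing, since $d/b>t_0$. Each $\rho_k$ is continuous in $a$. So no fixed index is a minimizer for $a$ small enough. \done

\section*{Concluding remarks}

When censoring depends on the covariate, the minimax exponent of censored regression is (\ref{rho}). It is symmetric in the smoothness of the two hazards, although the regression function involves only one of them. Unlike (\ref{cate}), it is not a function of $\alpha+\beta$ alone. Local polynomial smoothing of synthetic data still attains it, provided that the synthetic responses are formed from groups of neighbouring observations.

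Three questions remain open. We have not identified the logarithmic factors, or the subpolynomial factor when $a=0$. The estimator uses $\alpha$, $\beta$, $s$ and $L$, and we have not studied adaptation to them. Finally, for $d\ge3$, hazards smoother than Lipschitz may give further regimes, which our theorems do not cover.

\end{document}
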